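# Can a Single Energy Function Do Without Noise Conditioning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding the noise level from a denoising network is often nearly free. So is requiring a noise-conditional network to be the gradient of an energy. Sun et al. (2025) suggest doing both, with a single energy function. We show that the combination can be very costly. Consider any regular schedule whose target is not a fixed combination of the input and the score. On one explicit distribution in $d$ dimensions, the best noise-unconditional model has excess loss $O(1)$, while every single energy has excess loss $\Omega(d)$. On further examples, the best energy barely improves on the zero network, or leaves constant noise per pixel when the Flow Matching sampler runs for its usual unit time. We also identify the cause, for noise or data prediction under additive noise, on bounded data whose noisy marginals have Poincaré constant $O(d)$. There, the cost per pixel vanishes if and only if the log-likelihood per pixel concentrates.

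## 1. Introduction

Sun et al. (2025) found that most denoising generative models keep working when the noise level $t$ is withheld. They explain this by high dimension. A noisy image reveals $t$ up to variance $O(1/d)$, so the regression target changes by $O(1)$ in squared norm, out of a total of order $d$. They close by suggesting a return to classical energy-based models, in which one scalar function of the image drives generation.

The step looks harmless. At each noise level the optimal network is exactly a gradient, and different noise levels occupy almost disjoint regions. It would seem enough to glue the energies together.

We show that the gluing can fail, for the reason that heat is not a function of state. Take an image, raise its contrast, add noise, lower the contrast, and remove the noise. Any gradient does zero work around this loop. The usual targets can do work of order $d$, as in a Carnot cycle. Knowing $t$ does not remove this obstruction.

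This yields four results:

- **A dichotomy.** Among regular schedules, only fixed combinations of the input and the score escape. All others lose $\Theta(d)$ on binary patterns of random contrast, where both estimates of Sun et al. hold in order of magnitude.
- **Nearly total failure.** On suitable Gaussian textures, a single energy captures an arbitrarily small fraction of the Flow Matching target.
- **Sampling error.** On another such texture, the unconstrained unit-time sampler is asymptotically correct and the best energy's sampler is not.
- **A characterization.** For additive noise, bounded data and a Poincaré condition, the spread of the log-likelihood decides whether a single energy is cheap.

All results concern population losses and unlimited network capacity. We report no experiments.

## 2. Related Work

**Removing Noise Conditioning.** Kadkhodaie et al. (2026), Helbling et al. (2026) and Shen (2026) study when a noisy sample reveals its noise level. Our examples reveal it with variance $O(1/d)$, so our lower bounds have a different source. Lee et al. (2026) prove that time-independent Flow Matching, run until it hits a smooth data manifold of codimension at least two, is exact. They also treat gradient fields, under regularity and orientation conditions. We use their divergence identity.

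**Single Energies.** Time-independent energies are trained in Equilibrium Matching (Wang & Du, 2025) and Energy Matching (Balcerak et al., 2025). Gradient denoisers also appear in image restoration (Hurault et al., 2022).

Two works are closest to ours. Sahraee-Ardakan et al. (2026) write the optimal noise-unconditional field as a varying gain times the gradient of the marginal energy, plus corrections. Querol et al. (2026) note that for Gaussian denoising the field is exactly a gain times a gradient, and report a loss from absorbing the gain into the energy. We do not claim the qualitative observation that the field need not be a gradient. To our knowledge, the separation in dimension, the sampling lower bound and the characterization are new.

**Likelihood of Images.** Under the model of Guth et al. (2025), log-probabilities of ImageNet images span about 34 dB per dimension and decrease with contrast. Our examples isolate this feature. Our tools are classical: Clausius's integrating factor, the orthogonality of gradients to divergence-free fields, and de Bruijn's identity.

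## 3. Formulation

### 3.1 Schedules and Targets

Following Sun et al., let
$$z=a(t)x+b(t)\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d),$$
and regress onto $c_1(t)x+c_2(t)\epsilon$. The level $t$ has density $\pi$, which absorbs any loss weight. A schedule is **regular** if $t$ ranges over a compact interval $I$, all these functions are smooth, and $a,b,b',\pi>0$ on $I$. **Standard Flow Matching** has $a=1-t$, $b=t$, target $\epsilon-x$, and $t\sim\mathcal U[0,1]$.

Let $p_t$ be the density of $z$ given $t$, let $p=\int\pi p_t\,dt$, and put $U_t=-\log p_t$ and $U=-\log p$. The optimal networks with and without conditioning are the conditional means $R(z|t)$ and $R(z)$ of the target. Tweedie's formula gives
$$R(z|t)=\alpha(t)z+\beta(t)\nabla U_t(z),\qquad \alpha=c_1/a,\quad \beta=b(c_2-\alpha b).\tag{1}$$
Thus a noise-*conditional* energy fits $R(z|t)$ exactly.

| | DDIM | $x$-prediction | EDM | uEDM | Flow Matching |
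|---|---|---|---|---|---|
| $\alpha$ | $0$ | $1/a$ | $t/\sigma_{\rm d}$ | $\frac{t^2\sqrt{1+t^2}}{t^2+\sigma_{\rm d}^2}$ | $-\frac1{1-t}$ |
| $\beta$ | $b$ | $-b^2/a$ | $-t/\sigma_{\rm d}$ | $-\frac{t^2}{\sqrt{1+t^2}}$ | $\frac t{1-t}$ |

Here $\sigma_{\rm d}$ is EDM's data-scale constant.

### 3.2 Single-Energy Networks

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|^2=\mathbb E|\cdot|^2$. We compare
$$G_{\rm free}=\|R(z)-R(z|t)\|^2,\qquad G_{\rm en}=\inf_\Phi\|\nabla\Phi(z)-R(z|t)\|^2,$$
where $\Phi:\mathbb R^d\to\mathbb R$ is any locally Lipschitz function. The first quantity is the mean of the error $E(z)$ of Sun et al.

Let $\mathcal G$ be the closure in $L^2(p)$ of the square-integrable gradients. The **best energy model** $R_{\rm en}$ is the orthogonal projection of the target onto $\mathcal G$. Hence $G_{\rm en}=\|R(z|t)\|^2-\|R_{\rm en}\|^2$.

### 3.3 Data with Random Contrast

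Our examples are $x=su$, with a scalar contrast $s$ independent of the pattern $u$.

- **Binary patterns:** $u$ is uniform on $\{\pm1\}^d$.
- **Gaussian textures:** $u=(g,0)\in\mathbb R^n\times\mathbb R^m$, with $g\sim\mathcal N(0,I_n)$ and $m=d-n$ blank pixels.

Constants $c,C>0$ may depend on the schedule and other fixed parameters, but never on $d$.

## 4. Analysis of Single-Energy Models

### 4.1 Error of the Regression Target

Let $H(t,s)$ be the entropy of $z$ given $(t,s)$, and let $M(t,s)=\frac12\mathbb E[|z|^2\mid t,s]$. When $(t,s)$ moves, the target given $(t,s)$ does mean work $\alpha\,dM+\beta\,dH$. The curl of this form is
$$\omega=\alpha'\,\partial_sM+\beta'\,\partial_sH.\tag{2}$$
Since the work of an energy has no curl, a nonzero $\omega$ forces an error.

**Statement 1 (Dichotomy).** *Fix a regular schedule.*

*(a) If $\alpha$ and $\beta$ are constant, then $G_{\rm en}=G_{\rm free}$ for every bounded data distribution.*

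*(b) Otherwise, binary patterns with $s\sim\mathcal U[\frac12,1]$ satisfy, for all large $d$,*
$$\mathbb E\operatorname{Var}(t|z)\le C/d,\qquad G_{\rm free}\le C,\qquad cd\le G_{\rm en}\le Cd.$$
(Proof in A.2)

Part (a) is the known marginal-energy identity. Every column of the table, on a compact range of nondegenerate noise levels, falls under (b).

### 4.2 The Largest Possible Error

The loss can be almost everything there is to learn.

**Statement 2 (Nearly total failure).** *Fix $\rho\in(0,1)$. In each case below, there are a contrast law and $\delta>0$ such that Gaussian textures with $m=\lceil\delta d\rceil$ satisfy $\mathbb E\operatorname{Var}(t|z)\le 2/m$ and, for all large $d$, the stated bounds.*

*(a) For standard Flow Matching, $G_{\rm free}=o(d)$, but*
$$G_{\rm en}\ge(1-\rho)\|R(z|t)\|^2,\qquad \|R(z|t)\|^2\ge0.4\,d.$$

*(b) Let $z=x+t\epsilon$, with $t$ log-uniform on $(e^{-L},1)$ for a suitable $L=L(\rho)$. Measure a denoiser $D$ by $\mathbb E\big[|D(z)-x|^2/(t^2d)\big]$, so that the identity has risk $1$. Some noise-unconditional denoiser has risk at most $\rho$. Every denoiser $z-\nabla\Phi(z)$ has risk at least $1-\rho$.* (Proof in A.4)

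### 4.3 Error in Sampling

A regression error need not harm samples, so we examine the sampler directly. Given a field $v$, solve
$$\dot Z_\tau=-v(Z_\tau),\qquad Z_0\sim\mathcal N(0,I_d),$$
up to time $1$. Stop earlier if the path reaches the data subspace $\mathbb R^n\times\{0\}$. Let $\mu_v$ be the output law and $\mu$ the data law.

**Statement 3 (Residual noise).** *Use standard Flow Matching on Gaussian textures with $n=m$ and $s\sim\mathcal U[\frac12-\eta,\frac12+\eta]$. For every sufficiently small fixed $\eta>0$, as $d\to\infty$,*
$$W_1(\mu_R,\mu)=o(\sqrt d),\qquad W_1(\mu_{R_{\rm en}},\mu)\ge c\sqrt d.$$
*With probability at least $1/5$, the energy model's output has root-mean-square value at least $c$ on the pixels that should be blank.* (Proof in A.5)

To first order, the best energy keeps the correct direction and cancels the curl by changing speed. Low-contrast images move too slowly and are unfinished at time $1$.

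## 5. A Single-Energy Model for Concentrated Likelihoods

We now ask when the gluing succeeds. Consider regular schedules with $z=x+\sqrt t\,\epsilon$, constant $\alpha$, and $\beta'$ nowhere zero. These include $\epsilon$-prediction and $x$-prediction. Define the spread of the log-likelihood per pixel:
$$\Sigma=\frac1d\sup_{t\in I}\sqrt{\operatorname{Var}_{p_t}(\log p_t)}.$$

When $\Sigma$ is small, the value of the marginal energy tells the time. Let $h(t)$ be the entropy of $p_t$, and extend $h^{-1}$ by constants outside $h(I)$. Our model is
$$\Phi(z)=\tfrac\alpha2|z|^2+\Gamma(U(z)),\qquad \Gamma'=\beta\circ h^{-1}.\tag{3}$$

**Statement 4 (Likelihood spread).** *Fix such a schedule, and let the data lie in $[-1,1]^d$, $d\ge2$.*

*(a) The energy (3) shows that $G_{\rm en}\le C(d\Sigma^2+\log d)$.*

*(b) Suppose $\operatorname{Var}_{p_t}f\le Kd\,\mathbb E_{p_t}|\nabla f|^2$ for all smooth $f$ and all $t\in I$. Then*
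$$\Sigma^5\le C_K\big(G_{\rm en}/d+d^{-5/2}\big).$$
*For fixed $K$, it follows that $G_{\rm en}=o(d)$ if and only if $\Sigma\to0$.*

*(c) The term $d\Sigma^2$ in (a) is sharp. Binary patterns with $s\sim\mathcal U[\frac34-\eta,\frac34+\eta]$ satisfy the hypothesis of (b) with $K=O(1)$. They have $\Sigma\asymp\eta$ and $G_{\rm en}\asymp d\eta^2$, uniformly for $C\sqrt{\log d/d}\le\eta\le\frac14$.* (Proof in A.6)

For the uniform law on $N$ points of the cube, (a) gives $G_{\rm en}\le C(\log^2N/d+\log d)$ (see A.6). In this setting, exact targets computed from a training set therefore hide the obstruction.

## 6. Discussion and Conclusion

Concentration of $p(t|z)$ does not justify a single energy. Under the assumptions of Statement 4, what is needed is concentration of the likelihood. The measurements of Guth et al. suggest that images lack it, although we have not verified our Poincaré condition for images.

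Our results leave several designs open: the score target, a learned gain multiplying the gradient, and dependent couplings of noise and data. Statement 3 concerns the fixed horizon, and adaptive stopping may repair that example, as the theory of Lee et al. suggests. We also do not know the best exponent in Statement 4(b).

## Appendix A. Proofs

### A.1 The Cycle Lemma

Gradients of $C_c^\infty$ functions are dense in $\mathcal G$. To see this, clip $\Phi$ at large values, multiply by a slowly varying cutoff, and mollify. Each step converges in $L^2(p)$ by dominated convergence, since $p$ is a density.

For data $x=su$, let $R^*=R(z|t,s)$ be the conditional mean of the target given $(z,t,s)$. It obeys (1) with the conditional energy $U_{t,s}$ in place of $U_t$. Its projection onto $\mathcal G$ is also $R_{\rm en}$.

**Lemma 1.** *Let $z=Z(\theta,\xi)$, where $\theta\in\mathbb R^2$ has density $q$ and $\xi$ is independent with all moments finite. Let $\psi(\theta)$ be Lipschitz with compact support, on which $q$ is bounded below. Assume $Z$ is linear in $\xi$, with coefficients smooth near that support. Then*
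$$Y=(\partial_2\psi\,\partial_1Z-\partial_1\psi\,\partial_2Z)/q$$
*is orthogonal to $\mathcal G$. In our examples, with $\theta=(t,s)$,*
$$\|R^*-R_{\rm en}\|\ge\Big|\iint\psi\,\omega\Big|\Big/\|Y\|.\tag{4}$$

*Proof.* For $\Phi\in C_c^\infty$, put $e(\theta)=\mathbb E_\xi\Phi(Z)$. Integration by parts gives
$$\mathbb E[\nabla\Phi\cdot Y]=\iint(\partial_2\psi\,\partial_1e-\partial_1\psi\,\partial_2e)=0.$$

Next, $H=\mathbb E_\xi U_\theta(Z)$, and $\mathbb E_\xi(\partial_iU_\theta)(Z)=0$ by normalization. Thus $\mathbb E_\xi[R^*\cdot\partial_iZ]=\alpha\,\partial_iM+\beta\,\partial_iH$, and
$$\partial_t\mathbb E_\xi[R^*\cdot\partial_sZ]-\partial_s\mathbb E_\xi[R^*\cdot\partial_tZ]=\omega.\tag{5}$$
Integrating by parts again, $\mathbb E[(R^*-R_{\rm en})\cdot Y]=\iint\psi\omega$. Cauchy–Schwarz gives (4). ∎

### A.2 Proof of Statement 1

For (a), $\nabla U=\mathbb E[\nabla U_t\mid z]$, so $R(z)=\nabla(\alpha|z|^2/2+\beta U)$. We turn to (b).

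**The unconstrained model.** Put $A=a(t)s$. Given $(t,s)$, the pixels of $z$ are independent, with moments
$$m_2=A^2+b^2,\qquad m_4=3m_2^2-2A^4.$$
From these we recover $A$, then $b$, then $t$, then $s$. Each step is Lipschitz, because $A,a,b,b'$ are bounded below.

Let $(\hat t,\hat s)\in I\times[\frac12,1]$ have moments closest to the empirical moments of $z$. The empirical error has fourth moment $O(d^{-2})$, so
$$\mathbb E|(\hat t,\hat s)-(t,s)|^4\le C/d^2.$$
In particular, $\mathbb E\operatorname{Var}(t|z)\le C/d$.

The $i$th coordinate of $R^*$ is
$$\alpha z_i+\beta\big(z_i-A\tanh(Az_i/b^2)\big)/b^2.$$
Its derivatives in $(t,s)$ are at most $C(1+|z_i|)$. Cauchy–Schwarz therefore gives $\|R(z|\hat t,\hat s)-R^*\|^2\le C$. Since $R(z)$ is the best approximation of $R^*$ by a function of $z$,
$$\|R^*-R(z|t)\|^2+G_{\rm free}=\|R^*-R(z)\|^2\le C.\tag{6}$$
This holds uniformly over contrast laws on $[\frac12,1]$.

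**The energy model.** Let $\operatorname{mmse}(\cdot)$ be the minimum mean squared error for a random sign in Gaussian noise, as a function of the signal-to-noise ratio. It is positive. It is also strictly decreasing, because its derivative is minus the mean squared posterior variance (Guo et al., 2011).

We have $\partial_sM=da^2s$ and
$$\partial_sH=\mathbb E[\nabla U_{t,s}\cdot au]=da^2s\operatorname{mmse}(A^2/b^2)/b^2.$$
Hence
$$\omega=d\,a^2s\Big[\alpha'+\frac{\beta'}{b^2}\operatorname{mmse}\Big(\frac{a^2s^2}{b^2}\Big)\Big].\tag{7}$$

Choose an interior $t$ with $(\alpha',\beta')\ne(0,0)$. There the bracket vanishes for at most one $s$. So there is a bump $\psi$, independent of $d$, with $|\iint\psi\omega|\ge cd$. With $Z=asu+b\epsilon$ we have $\|Y\|\le C\sqrt d$.

Now (4) and (6) give $\sqrt{G_{\rm en}}\ge c\sqrt d-C$. Taking $\Phi=0$ gives the upper bound. ∎

### A.3 Reduction of Gaussian Textures to the Plane

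Given $(t,s)$, we can write $z=(rg_1,tg_2)$ and $R^*=(kg_1,\ell g_2)$, with independent standard Gaussian vectors $g_1,g_2$. The coefficients are:

- For Flow Matching, $r^2=(1-t)^2s^2+t^2$, $k=\partial_tr$ and $\ell=1$. Here $k^2\le1+s^2$.
- For denoising with target $z-x$, $r^2=s^2+t^2$, $k=t^2/r$ and $\ell=t$.

In the second case, all $L^2$ norms carry the bounded weight $t^{-2}$. In both cases $(r,t)$ determines $s$.

Define $y(z)=(|z_1|/\sqrt n,\ |z_2|/\sqrt m)$. Then $y=(r\chi_1,t\chi_2)$, where $\chi_1=|g_1|/\sqrt n$ and $\chi_2=|g_2|/\sqrt m$ tend to $1$ in $L^2$. Estimating $t$ by $y_2$ gives $\mathbb E\operatorname{Var}(t|z)\le\mathbb E(\chi_2^2-1)^2=2/m$.

A planar field $W$ lifts to $\widehat W(z)=\big(W_1(y)z_1/y_1,\ W_2(y)z_2/y_2\big)$, and
$$|\widehat W-R^*|^2=n(W_1(y)-k\chi_1)^2+m(W_2(y)-\ell\chi_2)^2.$$
Suppose $W$ is bounded and almost surely continuous at $(r,t)$, and $m/d\to\delta$. Then
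$$\|\widehat W-R^*\|^2/d\to(1-\delta)\|W_1(r,t)-k\|^2+\delta\|W_2(r,t)-\ell\|^2.\tag{8}$$
Bounded continuous functions are dense in $L^2$, so
$$\|R^*-R(z|t)\|^2+G_{\rm free}=\|R^*-R(z)\|^2=o(d).\tag{9}$$

### A.4 Proof of Statement 2

Apply Lemma 1 with $\theta=(r,t)$, including the loss weight in $q$. For the laws chosen below, $q$ is smooth and positive on an open set $\mathcal D$ whose slices at fixed $r$ are intervals. For $\psi\in C_c^\infty(\mathcal D)$, orthogonality gives
$$\|R_{\rm en}\|^2\le\|R^*-Y\|^2=n\|k-\partial_t\psi/q\|^2+m\|\ell+\partial_r\psi/q\|^2.$$

A function in $L^2(q)$ is orthogonal to all $\partial_t\psi/q$ exactly when its distributional $t$-derivative vanishes. This means it depends on $r$ alone. Hence $\inf_\psi\|k-\partial_t\psi/q\|=\|\bar k\|$, where $\bar k$ is the projection of $k$ onto functions of $r$.

Choosing first $\psi$ and then $\delta$, we make the upper bound on $\|R_{\rm en}\|^2/d$ arbitrarily close to $\|\bar k\|^2$. It remains to make $\bar k$ small.

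**(a)** Let $\log s$ be a centered Gaussian with small variance. For bounded continuous $f$,
$$\mathbb E[kf(r)]=\mathbb E\int_0^1f(r)\,\partial_tr\,dt=\mathbb E\int_s^1f.$$
So $\mathbb E|\bar k|\le\mathbb E|s-1|$. Also $\mathbb E\bar k^4\le\mathbb E(1+s^2)^2$. By Hölder's inequality, $\|\bar k\|\to0$ as the variance tends to zero.

In the same limit,
$$\mathbb Ek^2\to\int_0^1\frac{(2t-1)^2}{t^2+(1-t)^2}\,dt=2-2\arctan1>0.42.$$
By (9), $\|R(z|t)\|^2=n\mathbb Ek^2+m-o(d)\ge0.4d$. Arranging $\|R_{\rm en}\|^2\le0.4\rho d$ proves (a).

**(b)** Put $t_0=e^{-L}$, and let $s$ be log-uniform on $(e^{-L/\rho},1)$. With unweighted expectations,
$$\|\bar k\|^2=\mathbb E\Big[\frac1{\mathbb E[r^2/t^2\mid r]}\Big],$$
and the integrand is at most $1$.

The density of $r$ is at most $4/(Lr)$. To see this, split according to which of $s,t$ is larger and condition on the smaller one. For $Lt_0<r<1$ and $L\ge3$, the event $t<2t_0$ contributes density at least $\frac{\log2}L\cdot\frac\rho{Lr}$. For such $r$,
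$$\mathbb P(t<2t_0\mid r)\ge\frac\rho{6L},\qquad \mathbb E[r^2/t^2\mid r]\ge\frac{\rho L}{24}.$$
The other values of $r$ have probability $O(\log L/L)$. So $\|\bar k\|\to0$ as $L\to\infty$. Every energy denoiser has risk at least $1-\|R_{\rm en}\|^2/d$, which we can make at least $1-\rho$.

By (9), the best unconstrained denoiser has risk at most $\mathbb E[s^2/r^2]+o(1)$. As $L\to\infty$, this expectation tends to $\mathbb P(s>t)=\rho/2$. ∎

### A.5 Proof of Statement 3

**Step 1: the best energy, to first order.** Put $V=(k,1)$ and $\sigma=s-\frac12$. Here $M=\frac n2(r^2+t^2)$ and $H=n\log(rt)+\text{const}$. By (2) and (5),
$$\omega/n=\partial_t(k\,\partial_sr)-\partial_s|V|^2=s(r^{-2}-1).$$
Define
$$\kappa(t)=\frac{\omega}{n|V|^2}\Big|_{s=1/2},\qquad \lambda=1+\sigma\kappa(t),\qquad Q=\int_0^1\kappa^2|V|^2\big|_{s=1/2}\,dt.$$
The functions $r,k,\kappa,\lambda$ are smooth on $[0,1]\times[\frac14,\frac34]$. There are constants with $0\le\kappa\le\kappa_1$ everywhere and $\kappa\ge\kappa_0>0$ on $[\frac18,\frac78]$.

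Consider the potential
$$e(t,s)=\int_0^t|V|^2(t',\tfrac12)\,dt'+\int_{1/2}^s(\lambda k\,\partial_sr)(t,s')\,ds'.$$
It satisfies $\partial_se=\lambda k\,\partial_sr$ and, by the choice of $\kappa$, $\partial_te=\lambda|V|^2+O(\sigma^2)$. In the planar coordinates $(r,t)$, this says
$$\nabla e=\lambda V+O(\sigma^2),$$
uniformly for $0<t<1$ and $|\sigma|<\frac14$.

Any two points of this region are joined by a path of comparable length: move at fixed $s$, then at fixed $t$. So $e$ is Lipschitz and has a Lipschitz extension to the plane. The gradient of $\Phi=n\,e(y(z))$ is the lift of $\nabla e$. By (8),
$$\lim_n\|\nabla\Phi-R^*\|^2/n=Q\eta^2/3+O(\eta^3).$$

For a matching lower bound, use (4) with $Z=(rg_1,tg_2)$ and
$$\psi=\varphi(t)\,(\eta^2-\sigma^2)_+/(4\eta),\qquad \varphi\in C_c^\infty(0,1).\tag{10}$$
Then $Y=-\sigma\varphi\,\partial_tZ-\frac12(\eta^2-\sigma^2)\varphi'\,\partial_sZ$. Evaluating $V$ at $s=\frac12$, and up to errors $O_\varphi(\eta^3)$,
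$$\frac1n\iint\psi\omega=\frac{\eta^2}3\int\varphi\kappa|V|^2,\qquad \frac{\|Y\|^2}n=\frac{\eta^2}3\int\varphi^2|V|^2.$$
Letting $\varphi$ approximate $\kappa$ in $L^2$ gives $\|R^*-R_{\rm en}\|^2/n\ge Q\eta^2/3-o(\eta^2)$, uniformly in $n$. By Pythagoras, $\limsup_n\|R_{\rm en}-\nabla\Phi\|^2/n=o(\eta^2)$.

Let $\mathcal D_\eta$ be the open planar region where $0<t<1$ and $|\sigma|<\eta$. Put $W=\lambda V$ on $\mathcal D_\eta$ and $W=(0,1)$ elsewhere. We have shown
$$\limsup_n\|R_{\rm en}-\widehat W\|/\sqrt n=o(\eta).\tag{11}$$

**Step 2: from $L^2$ error to trajectories.** Let $v$ be $R$ or $R_{\rm en}$, and let $\gamma$ be the standard Gaussian density. On $\Omega=\{z_2\ne0\}$, both $p$ and $R$ are smooth and $p>0$. For $f\in C_c^\infty(\Omega)$,
$$\mathbb E[\nabla f\cdot v]=\mathbb E[\nabla f(z)\cdot(\epsilon-x)]=\mathbb Ef(\epsilon)-\mathbb Ef(x)=\int f\gamma.$$
Thus $\operatorname{div}(pv)=-\gamma$ on $\Omega$. Since $R_{\rm en}$ is locally a gradient, elliptic regularity makes it smooth too.

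Let $\Theta_\tau$ be the flow of $+v$, and $\zeta$ the sampler's lifetime in $\Omega$. Surviving samples have density
$$\gamma(\Theta_\tau z)\det D\Theta_\tau(z)=-\partial_\tau\big[p(\Theta_\tau z)\det D\Theta_\tau(z)\big]$$
where $\Theta_\tau z$ is defined, and density zero elsewhere. Integrating in $\tau$ gives
$$\mathbb E\int_0^\zeta f(Z_\tau)\,d\tau\le\int fp\qquad(f\ge0).\tag{12}$$
Taking $f=1$ and $f=|v|$ shows that paths have finite lifetime and length almost surely. They therefore end on $\{z_2=0\}$.

**Step 3: the energy sampler is late.** Take $v=R_{\rm en}$. Write $y_\tau=y(Z_\tau)$, with second coordinate $T_\tau$, and set
$$\Delta=|T_0-1|+\int_0^\zeta\big(|\dot y_\tau+W(y_\tau)|+\mathbf 1\{y_\tau\notin\mathcal D_\eta\}\big)\,d\tau.$$
We have $|\dot y+W|\le|v-\widehat W|/\sqrt n$, and $\mathbb P(y(z)\notin\mathcal D_\eta)\to0$ under $p$. By (11) and (12), $\limsup_n\mathbb E\Delta=o(\eta)$.

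Let $\hat s(y)=\sqrt{(y_1^2-y_2^2)_+}/(1-y_2)$, clipped to $[\frac14,\frac34]$. Under $p$, it converges in law to $s$. On $\mathcal D_\eta$, it satisfies $W\cdot\nabla\hat s=0$.

Fix $0<w\le\min\{0.01,\ \kappa_0/(128\kappa_1)\}$. On the band $w/2\le y_2\le1-w/2$, the function $\hat s$ is $C_w$-Lipschitz. Put $w'=\min\{\kappa_0/64,\ 1/(4C_w)\}$. For small $\eta$ and large $n$, the event $\mathcal A=\{\Delta\le w'\eta\}$ has probability at least $0.99$. On $\mathcal A$,
$$|T_\tau-(1-\tau)|\le\kappa_1\eta+\Delta\le w/2\qquad(\tau<\min\{1,\zeta\}).$$
So the path survives and stays in the band throughout $J=[w,1-w]$. Moreover,
$$\sup_{\tau,\tau'\in J}|\hat s(y_\tau)-\hat s(y_{\tau'})|\le C_w\Delta.\tag{13}$$

Let $\mathcal B\subset\mathcal A$ be the event that $\hat s(y_\tau)>\frac12-\frac\eta2$ throughout $J$. By (12), $(1-2w)\mathbb P(\mathcal B)\le\frac34+o(1)$. Thus $\mathbb P(\mathcal A\setminus\mathcal B)\ge\frac15$.

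On $\mathcal A\setminus\mathcal B$, (13) gives $\hat s\le\frac12-\frac\eta4$ throughout $J$. The speed $W_2(y_\tau)$ then obeys three bounds:

- It is at most $1$ during $J$.
- It is at most $1-\kappa_0\eta/4$ when $\tau\in[\frac14,\frac34]$ and $y_\tau\in\mathcal D_\eta$. These times have measure at least $\frac14$.
- It is at most $1+\kappa_1\eta$ outside $J$.

Hence, for $1-w\le\tau<\min\{1,\zeta\}$,
$$T_\tau\ge1-\tau+\eta\big(\kappa_0/16-2w\kappa_1-w'\big)\ge\kappa_0\eta/32.$$
So $\zeta>1$ and $T_1\ge\kappa_0\eta/32$. The function $|z_2|$ is $1$-Lipschitz and vanishes on the data, which gives the lower bound on $W_1$.

**Step 4: the unconstrained sampler is correct.** Take $v=R$, and define $W$ and $\Delta$ with $\lambda=1$. By (8), (9) and (12), $\mathbb E\Delta\to0$. Now $|T_\tau-(1-\tau)|\le\Delta$ for $\tau<\zeta$. For every fixed small $w$, (13) holds with probability tending to one.

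Put $S=\hat s(y_{1/2})$. For a closed set $F$ and any closed metric neighborhood $F'$ of it, (12) and (13) give
$$(1-2w)\limsup_n\mathbb P(S\in F)\le\mathbb P(s\in F').$$
Shrinking $w$ and $F'$ shows that $S\to s$ in law.

We also have $y_{1-w}-(r(w,S),w)\to0$ in probability. The remaining motion is at most $Cw+\Delta$. Letting $w\to0$, the output radii converge in law to $(s,0)$. They are bounded by $|y_0|+C+\Delta$, hence uniformly integrable, so they converge in $W_1$.

The data radii have the same limit in $W_1$. Both laws are invariant under $O(n)\times O(n)$, so coupling their directions gives $W_1(\mu_R,\mu)=o(\sqrt d)$. ∎

### A.6 Proof of Statement 4

Absorb $\alpha|z|^2/2$ into the energy, so that $\alpha=0$. Write $z_t=x+B_t$, with $B$ a Brownian motion. Bounded data and $\min I>0$ justify the differentiations below. We have
$$\nabla U_t=\frac{\mathbb E[B_t\mid z_t]}t,\qquad \partial_tU_t=\frac{\mathbb E[\,td-|B_t|^2\mid z_t]}{2t^2}.$$
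Consequently,
$$\mathbb E|\nabla U_t|^4\le Cd^2,\qquad \|\partial_tU_t\|\le C\sqrt d.\tag{14}$$

**(a) Upper bound.** Put $\Lambda=U-U_t$ and $D(t)=\mathbb E_{p_t}\Lambda=\mathrm{KL}(p_t\|p)$. Choose an interval $J\subset I$ of length $|I|/\sqrt d$ containing $t$. By data processing, $\mathrm{KL}(p_t\|p_{t'})\le Cd(t-t')^2\le C$ for $t'\in J$. Restricting the mixture $p$ to $J$ and applying Jensen's inequality gives
$$0\le D(t)\le\log(1/\pi(J))+C\le C\log d.$$
Since $\mathbb E_{p_t}e^{-\Lambda}=1$, we also have $\mathbb E_{p_t}|\Lambda|\le D(t)+2$.

The heat equation gives $D'(t)=-\frac12\mathbb E_{p_t}[\nabla U_t\cdot(\nabla U_t-\nabla U)]$. Because $\nabla U=\mathbb E[\nabla U_t\mid z]$,
$$\|\nabla U_t-\nabla U\|^2=-2\int_I\pi D'\le C\log d,$$
where the last step integrates by parts.

Next, $\mathbb E[z\cdot\nabla U_t]=d$. De Bruijn's identity and Cauchy–Schwarz give
$$h'(t)=\tfrac12\mathbb E_{p_t}|\nabla U_t|^2\ge\frac d{2(1+t)}.$$
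So $\hat t=h^{-1}(U)$ satisfies $|\hat t-t|\le C\min\{1,(|U_t-h(t)|+|\Lambda|)/d\}$. Therefore
$$\mathbb E|\hat t-t|^2\le C(\Sigma^2+\log d/d).$$

The error of the energy (3) is
$$\beta(\hat t)(\nabla U-\nabla U_t)+(\beta(\hat t)-\beta(t))\nabla U_t.$$
The first term has squared norm $O(\log d)$. By conditional Jensen, the second has squared norm at most
$$C\,\mathbb E\big[|\hat t-t|^2|\epsilon|^2\big]\le Cd\,\mathbb E|\hat t-t|^2+C\,\mathbb E(|\epsilon|^2-2d)_+.$$
The last expectation is $O(1)$, which proves (a).

For the uniform law on $N$ points, $\log(p_t(z|x)/p_t(z))$ is at most $\log N$. It falls below $-u$ with probability at most $e^{-u}$. Also $\log p_t(z|x)$ has variance $d/2$. Hence $d\Sigma\le C(\log N+\sqrt d)$, as used in Section 5.

**(b) Lower bound.** Constants may now depend on $K$. Itô's formula and the heat equation give
$$dU_t(z_t)=\big(2\partial_tU_t+\tfrac12|\nabla U_t|^2\big)dt+\nabla U_t\cdot dB_t.$$
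By (14),
$$\|U_t(z_t)-U_{t'}(z_{t'})\|\le C(d|t-t'|+\sqrt d).\tag{15}$$

The Poincaré inequality gives $\Sigma\le C$. We may assume $\Sigma\ge C_1/\sqrt d$ with $C_1$ large, since otherwise the claim is immediate. Put $l=c_0\Sigma$ with $c_0$ small.

Choose $[\tau,\tau+l]\subset I$ containing a level where $U_t(z_t)$ has standard deviation at least $0.9\,d\Sigma$. On this interval, the right side of (15) is at most $0.1\,d\Sigma$. Let $X$ be $U_\tau(z_\tau)$ standardized to mean $0$ and variance $1$. Then
$$\mathbb E[XU_t(z_t)]\ge0.7\,d\Sigma\qquad(\tau\le t\le\tau+l).$$

Fix $\Phi\in C_c^\infty$, and put
$$f_t=\Phi-\beta U_t,\qquad g(t)=\|\nabla f_t(z_t)\|,\qquad F(t)=\mathbb E[Xf_t(z_t)].$$
The Poincaré inequality gives $|F|\le\sqrt{Kd}\,g$. Represent $z_t$ as $z_\tau+\sqrt{t-\tau}\,\xi$, with $\xi$ an independent standard Gaussian. Then
$$F'=\frac{\mathbb E[X\,\xi\cdot\nabla f_t]}{2\sqrt{t-\tau}}-\beta'\,\mathbb E[XU_t]-\beta\,\mathbb E[X\partial_tU_t].$$
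In absolute value, the first numerator is at most $\sqrt d\,g$ and the last term is at most $C\sqrt d$.

Integrate against a tent function of height $1$ on $[\tau+l/2,\tau+l]$, and move the derivative from $F$ to the tent. Since $\beta'$ has one sign,
$$c\,l\,d\Sigma\le\frac{C\sqrt d}l\int_\tau^{\tau+l}g+Cl\sqrt d.$$
For $C_1$ large, the left side absorbs the last term. Cauchy–Schwarz then yields
$$\int_I\pi g^2\ge c\,l^3d\Sigma^2\ge c'\,d\Sigma^5.$$
Taking the infimum over $\Phi$ proves (b).

**(c) Sharpness.** A law on $[-1,1]$ convolved with $\mathcal N(0,t)$ has Poincaré constant at most $te^{4/t}$ (Bardet et al., 2018). By tensorization, so does $z$ given $(t,s)$. The uniform law of $s$ has Poincaré constant at most $\eta^2$, and
$$|\partial_s\mathbb E[f\mid s]|^2\le d\,\mathbb E[|\nabla f|^2\mid s].$$
By the law of total variance, $p_t$ has Poincaré constant at most $C(1+\eta^2d)$. Applying this to $U_t$ gives $\Sigma\le C(\eta+d^{-1/2})$.

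By (7), $\omega$ has one sign and $|\omega|\ge cd$. Use (10) with $\sigma=s-\frac34$ and a fixed nonnegative bump $\varphi$ inside $I$. Then $|\iint\psi\omega|\ge c\eta^2d$ and $\|Y\|\le C\eta\sqrt d$. By (4) and (6), $\sqrt{G_{\rm en}}\ge c\eta\sqrt d-C$.

These constants do not depend on $\eta$. Combining the bounds with (a) gives $\Sigma\asymp\eta$ and $G_{\rm en}\asymp d\eta^2$ on the stated range. ∎
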